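# Limits of Network De-anonymization under Extreme Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiasserini, Garetto and Leonardi showed that a few seeds suffice to identify almost all users of a clustered network. When clusters are dense, their algorithm relies on the long edges. We determine how far de-anonymization can go in the extreme case of their model, the hard geometric graph, which has no long edges. The graph has $n$ nodes on a torus of fixed dimension $k$ and average degree $D$, with $D=\Omega(\log n)$ and $D=o(n)$. Two copies are obtained by sampling its edges with constant probability. We prove that the smallest expected number of misidentified nodes is $\Theta(n/D^{k-1})$. The lower bound holds for every attacker with $o(n/D^{k-1})$ seeds. It is attained by a polynomial-time algorithm that knows the model parameters and uses no seeds. Hence, without seeds, almost all users can be identified if and only if $k\ge2$, and all users if and only if $k\ge3$ and $D\gg n^{1/(k-1)}$. The main tool is a convex program which, for $k\ge 2$, locates a typical node relative to its surroundings within $O(1/D)$ connection radii.

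## I. Introduction

Many people use several online services, each of which records who is in contact with whom. Removing the names from these graphs gives little protection. Narayanan and Shmatikov [1] showed that an attacker who knows a few users in two networks (the *seeds*) can link many others from the topology alone.

In the standard model [2], the two networks are independent edge samples of one ground-truth graph. For sparse Erdős–Rényi graphs, all users can be identified once the intersection of the samples has average degree slightly above $\log n$ [3]. Rácz and Sridhar [4] extended this guarantee to inhomogeneous graphs, including geometric ones, whose edge probabilities are at most $n^{-1/2-\varepsilon}$.

Clustered graphs have much larger edge probabilities. The percolation algorithm of Yartseva and Grossglauser [5] works well on Erdős–Rényi graphs but failed in their experiments on geometric graphs. This led Chiasserini, Garetto and Leonardi [6] to study a family with tunable clustering. In it, nodes closer than a given radius are joined with probability $K$, and beyond that radius the probability decays with exponent $\beta$. For constant $K$ they match almost all nodes from $D^{\varepsilon}$ seeds, whatever the value of $\beta>k$. Their method discards the short edges and works with edges much longer than the radius.

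We ask whether this conclusion survives at the most clustered end of the family, $K=1$ and $\beta=\infty$, and whether "almost all" can become "all". There the filter of [6] discards every edge. Moreover, the two samples are independent given the node positions, so only geometry can identify a user. For a constant sampling probability, we obtain three results.

(i) Every attacker with $o(n/D^{k-1})$ seeds misidentifies $\Omega(n/D^{k-1})$ nodes on average. In dimension one, the conclusion of [6] therefore fails in this limit. In every fixed dimension, logarithmic degree is far too small for exact identification.

(ii) A polynomial-time algorithm without seeds attains this bound up to a constant factor.

(iii) For $k\ge2$, one sampled graph determines the position of a typical node, relative to the nodes around it, within $O(1/D)$ radii.

The closest result to (iii) that we know is by Dani, Díaz, Hayes and Moore [7]. They reconstruct unsampled geometric graphs of polynomial degree globally. At short range they count common neighbors, which gives an error of about $D^{-1/2}$ radii. In the plane this is the spacing between nodes, so it does not separate most users from their nearest neighbors. Other work on geometric graph matching [8]–[10] concerns a different model, in which the two graphs are generated from correlated latent vectors.

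Several ingredients have known origins. The lower bound is a symmetry argument in the tradition of [3]. Without edge sampling it reduces to counting nodes with identical neighborhoods, which Müller and Sereni [11] studied in the plane. Our program combines the convex constraints of [12] with the stretching idea of maximum variance unfolding [13]. Its analysis adapts the Roth–Whiteley principle [14] that cables under positive tension act as rigid bars. The main difficulty is that, at the precision we need, each node has only a bounded number of nearly taut cables.

## II. Notation and preliminaries

The ground-truth graph $\mathcal G_T$ has nodes $1,\dots,n$. Each of $\mathcal G_1$ and $\mathcal G_2$ keeps every edge independently with probability $s$. The attacker knows the model parameters and observes:

- the graph $\mathcal G_1$;
- the graph $\mathcal G_2$, relabeled by a uniform permutation $\pi$;
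- the values of $\pi$ on at most $a_0$ seeds.

The seeds may be chosen using the node positions, $\mathcal G_T$ and $\mathcal G_1$, but not $\mathcal G_2$ or $\pi$. Node $i$ is an *error* if the attacker does not output $\pi(i)$ for it. In the analysis we call the nodes of $\mathcal G_2$ by their true names.

We write $B_r$ for the ball of radius $r$ about the origin, $v_k$ for the volume of $B_1$, and $\sigma$ for surface measure on the unit sphere. A *dyadic* number is an integer power of two. The letter $c$ denotes a large constant, which may change from line to line and depends only on the fixed parameters. The space of infinitesimal rigid motions is
$$\mathcal R=\{x\mapsto Ax+b:\ A^{\mathsf T}=-A\}.$$

Besides the Chernoff and Bernstein inequalities, we use two standard facts.

**Contraction inequality [15].** Let $\epsilon_v$ be independent uniform signs and let $\phi$ be 1-Lipschitz. For bounded real functions $H$ and $g_v$ of a parameter $f$,
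$$\mathbb E\sup_f\Big[H(f)+\sum_v\epsilon_v\phi(g_v(f))\Big]\le\mathbb E\sup_f\Big[H(f)+\sum_v\epsilon_v g_v(f)\Big].$$

**Fourier decay [16].** At frequency $\zeta$, the Fourier transform of $\sigma$ is $O(|\zeta|^{-(k-1)/2})$. That of the indicator of $B_1$ is $O(|\zeta|^{-(k+1)/2})$.

## III. Clustered network model

We use the model of [6], taking its cluster radius $C(n)$ as the unit of length. The positions $x_i$ are independent and uniform on a $k$-dimensional torus of side $1/C(n)$, with $k$ fixed. Their density is $m=nC^k(n)$. Given the positions, nodes at distance $d$ are joined independently with probability
$$p(d)=K\min\{1,d^{-\beta}\}.$$
Throughout, $C(n)\to0$ and $m=\Omega(\log n)$. Bounded regions of the torus are identified with regions of $\mathbb R^k$.

The *hard model* is the case $K=1$, $\beta=\infty$. Two nodes are then adjacent exactly when their distance $d_{ij}$ is at most $1$, and $D\sim v_km$.

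The probability $s$ may depend on $n$. For our algorithms we assume
$$s^2m=\Omega(m^{2\theta})\quad\text{for some fixed }\theta\in(0,1/2).\tag{1}$$
Every constant $s\in(0,1]$ satisfies (1).

## IV. Overview and main results

Moving a node by $\varepsilon/(sm)$ changes a sampled hard graph with probability $O(\varepsilon)$. Nodes this close together should therefore be interchangeable. The number of nodes with a companion within $1/(sm)$ is of order
$$N=n\min\{1,\ m(sm)^{-k}\}.$$
We show that, up to a constant, these nodes are the only obstacle.

**Theorem 1.** *Let $k\ge1$ and $s\in(0,1]$. Consider the hard model or, more generally, any $K$ and $\beta\ge2k$ with $sm(1-K+1/\beta)\to0$. Every attacker with $a_0=o(N)$ seeds makes $\Omega(N)$ errors in expectation. The probability of at least one error is bounded away from zero if $N=\Omega(1)$, and tends to one if $N\to\infty$.*

**Theorem 2.** *In the hard model, under (1), a randomized polynomial-time algorithm with no seeds makes $O(N)$ errors in expectation.*

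Markov's inequality gives the following consequence.

**Corollary 1.** *In the hard model, under (1) and without seeds, $n-o(n)$ nodes can be identified w.h.p. if and only if $k\ge2$. All nodes can be identified w.h.p. if and only if $N\to0$.*

**Table I. Main results (hard model, constant $s$, no seeds)**

| Dimension | Minimum expected errors | Almost all nodes | All nodes |
|---|---|---|---|
| $k=1$ | $\Theta(n)$ | impossible | impossible |
| $k=2$ | $\Theta(n/D)$ | possible | impossible |
| $k\ge3$ | $\Theta(n/D^{k-1})$ | possible | iff $D\gg n^{1/(k-1)}$ |

The algorithm draws a precise chart of the surroundings of each node, separately in the two graphs. It then matches nodes whose surroundings are congruent.

A *chart* with root $o$ is a set of nodes $P^\circ\not\ni o$ together with points $y_u\in\mathbb R^k$, $u\in P^\circ$. It is *valid* if $P^\circ$ contains all other nodes within distance $3$ of $o$, and none beyond distance $4$.

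**Theorem 3.** *Consider the hard model with $k\ge2$, under (1). Fix an integer $q\ge2$ and let $R=12q+4$. From one sampled graph and a given node $o$, one can compute in polynomial time a chart with at most $cm$ nodes. The chart depends only on the subgraph within distance $17R$ of $x_o$.*

*For each $1\le\xi\le m$, with probability at least $1-c\xi^{-q}$, the chart is valid and some isometry $g$ satisfies*
$$|y_u-g(x_u)|\le\frac{\xi}{sm}$$
*for all but $cm\xi^{-q}$ nodes $u\in P^\circ$.*

Sections V, VI and VII prove Theorems 1, 3 and 2, respectively.

## V. Masked pairs

*Proof of Theorem 1.* Fix a small $\varepsilon>0$ and let $\delta=\varepsilon\min\{1/(sm),m^{-1/k}\}$, so that $nm\delta^k=\varepsilon^kN$. Tile the torus with equal cubes of diameter between $\delta/2$ and $\delta$. In each cube with at least two nodes, select two by a rule that depends only on the positions.

Let $Y$ be the number of selected pairs. Since $m\delta^k\le1$, we have $\mathbb EY\ge\varepsilon^kN/c$. Occupancy numbers are negatively associated [17], so $\operatorname{Var}Y\le\mathbb EY$.

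Partition the nodes into *blocks*: the selected pairs and the remaining singletons. Two blocks are *mixed* if some, but not all, of the node pairs between them are edges of $\mathcal G_T$. A selected pair is *masked* if no edge of $\mathcal G_2$ joins it to a block with which it is mixed. Let $X$ count the masked pairs.

Suppose that a selected pair is not masked. Then one of its nodes $i$ has a $\mathcal G_2$-edge $iu$, while one of the at most three other node pairs between the two blocks is absent from $\mathcal G_T$. Given the positions, this has probability at most $3s\,p(d_{iu})(1-p(d_{iu}+2\delta))$ for each $i$ and $u$. Splitting the integral at radii $1-2\delta$ and $1$ gives
$$\int p(|x|)\big(1-p(|x|+2\delta)\big)\,dx\le c\,(1-K+\delta+1/\beta).$$
Summing over distinct $i,j,u$ with $d_{ij}\le\delta$, we obtain
$$\mathbb E[Y-X]\le c\,\varepsilon^kN\,(\varepsilon+o(1)).\tag{2}$$

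Now reveal the positions and $\mathcal G_T$ to the attacker. The probability that $\mathcal G_2$ equals a given subgraph of $\mathcal G_T$ depends only on its number of edges. So $\pi$ is conditionally uniform among the permutations that respect the seeds and pull the observed second graph back into $\mathcal G_T$.

Swapping the nodes of a seed-free masked pair preserves these conditions. It also preserves which blocks are joined in $\mathcal G_2$, and hence the set of masked pairs. The admissible permutations thus split into classes generated by these swaps. Within a class, the orientations of the seed-free masked pairs are independent fair coins. The number of errors therefore stochastically dominates $\mathrm{Bin}((X-a_0)_+,1/2)$.

For small $\varepsilon$, (2) gives $\mathbb EX=\Omega(N)$, which proves the first claim. If $N=\Theta(1)$, then
$$\mathbb P(X\ge1)\ge\frac{\mathbb EY}{1+\mathbb EY}-\mathbb E[Y-X],$$
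which is bounded away from zero for small $\varepsilon$. If $N\to\infty$, the Chebyshev and Markov inequalities give $X\ge\varepsilon^kN/c$ with probability $1-O(\varepsilon)-o(1)$, and $\varepsilon$ is arbitrary. The case $N=\Omega(1)$ follows by passing to subsequences. ∎

## VI. Local charts

In this section we condition on $x_o=0$ and put $\eta=m^{-\theta/(3k)}$.

### A. The procedure

*Coarse positions.* Let $\psi(d)$ be the volume of the intersection of two unit balls whose centers are at distance $d$. Let $n_{uv}$ count the common neighbors of $u$ and $v$. Call these nodes *linked* if $n_{uv}\ge s^2m\psi(1)$, and give the link the length
$$\psi^{-1}\big(\min\{n_{uv}/(s^2m),\psi(0)\}\big).$$
Let $\hat d(u,v)$ be the least total length of a chain of at most $4R$ links from $u$ to $v$.

Choose nodes $o_1,\dots,o_k$ with $|\hat d(o,o_l)-1|\le\eta^2$ and $|\hat d(o_l,o_{l'})-\sqrt2|\le\eta^2$ for $l\ne l'$. Set
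$$P=\{u\ne o:\hat d(o,u)\le R\},\qquad z_u=\tfrac12\big(1+\hat d(o,u)^2-\hat d(o_l,u)^2\big)_{l\le k}.$$

*Stretching.* We treat each edge as a cable of unit length and pull the boundary of the patch outward. Define
$$\Theta(x)=\{e:\ |e|=1,\ |x+e|<R\},\qquad F(x)=-\int_{\Theta(x)}e\,d\sigma(e).$$
Spheres of different radii meet in a set of surface measure zero, so $F$ is continuous. Solve the convex program
$$\begin{aligned}\text{maximize}\quad&\sum_{u\in P}\langle F(z_u),y_u\rangle\\ \text{subject to}\quad&|y_u-y_v|\le1\quad\text{for each observed edge }uv\text{ in }P,\\&|y_u-z_u|\le\eta\quad\text{for each }u\in P,\\&\sum_{u\in P}\langle y_u-z_u,\rho(z_u)\rangle=0\quad\text{for }\rho\text{ in a fixed basis of }\mathcal R.\end{aligned}\tag{3}$$
We allow an additive error $1/m$ in each constraint and in the objective, so the ellipsoid method runs in polynomial time.

Return $y$ on $P^\circ=\{u\in P:\hat d(o,u)\le3.5\}$. If a step fails, or if $|P^\circ|>2v_k4^km$, return the empty chart. Ties are broken by independent random node priorities. Linked nodes are always within distance $2$, which gives the locality claimed in Theorem 3.

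Call the configuration *regular* if the following hold.

- (R1) In a fixed grid of side $\eta^3$, each cube meeting $B_{20R}$ contains $(1\pm\eta)m\eta^{3k}$ nodes.
- (R2) Each ball of radius $r\le1$ contains at most $c(1+mr^{3/2})$ nodes of $B_{2R}$.
- (R3) All distinct nodes $u,v$ in $B_{20R}$ satisfy $|n_{uv}/(s^2m)-\psi(d_{uv})|\le\eta^3$.

**Lemma 1.** *The configuration is regular with probability $1-O(m^{-q})$. If it is regular and $m$ is large, then $P$ contains all nodes of $B_{R-\eta}$ other than $o$, and none outside $B_{R+\eta}$. Moreover, there is an isometry $g(x)=Qx+b_0$, with $|b_0|=O(\eta^2)$, such that $(g(x_u))_{u\in P}$ is feasible for (3) and $\max_P|g(x_u)-z_u|=O(\eta^2)$. The chart is then valid.*

*Proof.* See Appendix A. ∎

Program (3) is equivariant under orthogonal maps, so we may assume $Q=I$. The errors to be bounded are
$$w_u=y_u-g(x_u),\qquad |w_u|\le2\eta.$$

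### B. Results on taut edges

Let $\mathcal U$ be the set of nodes of $B_{2R}$ other than $o$. For a function $f$ and a set $S$ of nodes, write $\|f\|=m^{-1}\sum_u|f_u|$ and $\|S\|=|S|/m$. We call $\|S\|$ the *mass* of $S$.

An observed edge is *$t$-taut* if its length is at least $1-t$. We always write $\lambda=smt$, which is the order of the expected number of $t$-taut edges at a node. For $t\ge1/m$, each $t$-taut edge in $P$ satisfies
$$\langle w_u-w_v,x_u-x_v\rangle\le d_{uv}(1+1/m)-d_{uv}^2\le2t.\tag{4}$$

For $f:\mathcal U\to[-1,1]$, define
$$T_tf(v)=\frac1\lambda\sum_{u:\ uv\text{ is }t\text{-taut}}f_u,\qquad\mu_f=\frac1m\sum_uf_u\delta_{x_u},\qquad\kappa_t(x)=\frac{\mathbf 1\{1-t\le|x|\le1\}}t.$$
The function $\mu_f*\kappa_t$ is the continuous counterpart of $T_tf$. The next two lemmas control it and transfer that control to the graph.

**Lemma 2.** *Under (R2), for $1/m\le t\le1/2$,*
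$$\|\mu_f*\kappa_t\|_{L^2}^2\le c\,\|f\|\big(\|f\|^{1/3}+1/(mt)\big).$$
*Moreover, suppose that $t\to0$, $mt\to\infty$ and $\mu_f\to\bar f\,dx$ weakly, with $\bar f$ bounded, along a sequence of configurations satisfying (R2). Then $\limsup\|\mu_f*\kappa_t\|_{L^2}\le c\|\bar f\|_{L^2}$.*

*Proof.* See Appendix B. ∎

Partition the unit sphere into $O(\lambda^{1/4})$ cells of diameter at most $\lambda^{-1/(4k)}$. For a node $v\in\mathcal U$ lying in $B_{R+1}$, count its $t$-taut neighbors in $\mathcal U$ whose direction falls in a cell $E$. Given $x_v$, this count has mean $\lambda\sigma(E)(1+O(t))$. Call $v$ *$t$-typical* if every such count is within $\lambda^{2/3}$ of its mean, and *$t$-atypical* otherwise. As $\lambda\to\infty$ and $t\to0$,
$$\frac1\lambda\sum_{u\in\mathcal U:\ uv\text{ is }t\text{-taut}}\delta_{x_u-x_v}\to\sigma\quad\text{weakly, uniformly over typical }v.\tag{5}$$

For $\lambda_0\ge1$, let $\mathcal E(\lambda_0)$ be the event that the configuration is regular and that the following hold for every dyadic $t\le4\eta$ with $\lambda\ge\lambda_0$.

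- (E1) The sum of $1+T_t1(v)$ over the $t$-atypical nodes is at most $m\lambda^{-q}$.
- (E2) For every dyadic $\varepsilon\in[\lambda^{-1/3},1]$ and every $f:\mathcal U\to[-1,1]$,
$$\frac1m\sum_{v\in\mathcal U}\big(|T_tf(v)|-\varepsilon\big)_+\le\frac c\varepsilon\|\mu_f*\kappa_t\|_{L^2}^2+c\lambda^{-1/3}\|f\|+\lambda^{-q}.$$

**Lemma 3.** *The event $\mathcal E(\lambda_0)$ fails with probability at most $cm^{-q}+c\exp(-\lambda_0^{1/3}/c)$.*

*Proof.* See Appendix C. ∎

Property (E2) holds for all $f$ at once, so $f$ may depend on the solution of (3). Also, $\lambda_0$ may be a constant, which is why no logarithm is lost.

The next lemma is an infinitesimal analogue of the Beckman–Quarles theorem [18] on maps that preserve unit distances.

**Lemma 4.** *Let $W\in L^1(B_R;\mathbb R^k)$ satisfy $\langle W(x+e)-W(x),e\rangle=0$ for almost every $x\in B_R$ and $e\in\Theta(x)$. Then $W$ agrees almost everywhere with an element of $\mathcal R$.*

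*Proof.* See Appendix D. ∎

We measure motion away from and toward the neighbors by the continuous functions
$$a(x,\omega)=\int_{\Theta(x)}\langle\omega,-e\rangle_+\,d\sigma(e),\qquad b(x,\omega)=\int_{\Theta(x)}\langle\omega,e\rangle_+\,d\sigma(e).$$
They satisfy $a-b=\langle F(x),\omega\rangle$. For $|x|\le R+1/2$, the set $\Theta(x)$ contains a cap of fixed size, so $a+b\ge|\omega|/c$. For $|x|<R-1$, we have $a=\gamma_k|\omega|$ with a constant $\gamma_k>0$.

A node cannot move away from its neighbors without dragging many of them along. The following lemma makes this precise.

**Lemma 5.** *There is a constant $c_0$ and, for each dyadic $\varepsilon\le1$, a constant $c_\varepsilon$ with the following property. Assume $\mathcal E(\lambda_0)$ and $m\ge c_\varepsilon$, and let $t$ be dyadic with $\lambda\ge\max\{\lambda_0,c_\varepsilon\}$. Let $P'\subseteq P$, and let $S\subseteq P$ contain every $u\in P$ that has $|w_u|>t$ and a neighbor in $P'$. Then*
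$$a(x_v,w_v)\le c_0t+3\varepsilon|w_v|$$
*for all $v\in P'$ outside a set of mass at most $c_\varepsilon(\|S\|^{4/3}+\lambda^{-1/3}\|S\|+\lambda^{-q})$.*

*Proof.* For $t>4\eta$ the inequality is trivial, since $|w_v|\le2\eta$. Otherwise, by (4), each $t$-taut neighbor $u\in P$ of $v\in P'$ satisfies
$$\langle w_v,x_v-x_u\rangle_+\le3t+|w_v|\,\mathbf 1_S(u).$$
Sum over these $u$ and divide by $\lambda$.

The measure of $\{e:\,||x+e|-R|\le\delta\}$ tends to zero with $\delta$, uniformly in $x$. Hence, for typical $v$ and large $c_\varepsilon$, Lemma 1 and (5) show that the left side is at least $a(x_v,w_v)-\varepsilon|w_v|$. The right side is at most $c_0t+|w_v|\,T_t\mathbf 1_S(v)$.

So the inequality can fail only if $v$ is atypical or $T_t\mathbf 1_S(v)>2\varepsilon$. Property (E1) bounds the mass of the first set. Property (E2) and Lemma 2 bound the mass of the second. ∎

### C. Accuracy of the chart

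**Proposition 1.** *There is a constant $M$ such that, for $m\ge M$ and every $\lambda_0\ge1$, the event $\mathcal E(\lambda_0)$ implies $\|w\|\le M\lambda_0/(sm)$.*

*Proof.* The statement is deterministic. If it fails, there is a sequence of configurations, each in its event $\mathcal E(\lambda_0)$, such that $m\to\infty$ and $h=\|w\|$ satisfies $smh/\lambda_0\to\infty$. Choose dyadic $t$ with $t/h\to0$ and $smt/\lambda_0\to\infty$. Since $h=O(\eta)$, eventually $t\le4\eta$.

Put $\omega_u=w_u/h$ and $\nu^{(m)}=m^{-1}\sum_{u\in P}\delta_{(x_u,\omega_u)}$. These measures have bounded mass and $\int|\omega|\,d\nu^{(m)}=1$. By (R1) and Lemma 1, a subsequence converges weakly to a measure
$$\nu=dx\,\nu_x(d\omega)\quad\text{on }B_R\times\mathbb R^k,$$
where each $\nu_x$ is a probability measure and $\int|\omega|\,d\nu\le1$.

*Step 1: the two ends of a taut edge become independent.* Summing over ordered $t$-taut edges in $P$, we claim the weak convergence
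$$\frac1{m\lambda}\sum_{(u,v)}\delta_{(x_u,\omega_u,x_v,\omega_v)}\to\Gamma.\tag{6}$$
Here $\Gamma$ is the image under $(x,e,\omega,\omega')\mapsto(x,\omega,x+e,\omega')$ of
$$dx\,\sigma(de)\,\nu_x(d\omega)\,\nu_{x+e}(d\omega'),\qquad x\in B_R,\ e\in\Theta(x).$$

It suffices to test (6) on products $\varphi(x,\omega)\varphi'(x',\omega')$ of continuous functions bounded by $1$. Let $f_u=\varphi(x_u,\omega_u)$ on $P$ and $f_u=0$ elsewhere, and define $f'$ in the same way. Then $\mu_f\to\bar f\,dx$, where $\bar f(x)=\mathbf 1_{B_R}(x)\int\varphi(x,\omega)\,\nu_x(d\omega)$, and likewise for $f'$. We must show that
$$\frac1m\sum_vf'_v\,T_tf(v)\to\int\bar f'\,(\bar f*\sigma)\,dx.\tag{7}$$

Fix a dyadic $\varepsilon\le 1$. Take a continuous $\chi$, supported in $B_R$, with $|\chi|\le1$ and $\|\chi-\bar f\|_{L^2}\le\varepsilon$. Apply (E2) and the second part of Lemma 2 to $u\mapsto(f_u-\chi(x_u))/2$. They show that replacing $f$ by $\chi$ changes the left side of (7) by at most $c\varepsilon+o(1)$.

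By (5) and (E1), we may next replace $T_t\chi(v)$ by $(\chi*\sigma)(x_v)$ at a cost $o(1)$. Since $\chi*\sigma$ is continuous, the resulting sum tends to $\int\bar f'(\chi*\sigma)$. This is within $c\varepsilon$ of the right side of (7). Letting $\varepsilon\to0$ proves (6).

By (4) and $t/h\to0$,
$$\langle\omega'-\omega,x'-x\rangle\le0\quad\Gamma\text{-almost everywhere}.\tag{8}$$
By the symmetry of $\Gamma$,
$$\int\langle\omega'-\omega,x'-x\rangle\,d\Gamma=2\int(a-b)\,d\nu.\tag{9}$$

*Step 2: $a$ is uniformly integrable under $\nu^{(m)}$.* Fix a dyadic $\varepsilon\le 1$ and $H\ge1$. For each dyadic $\tau\ge Hh$, apply Lemma 5 at scale $\tau$, with $P'=P$ and $S=S_\tau=\{u\in P:|w_u|>\tau\}$. We have
$$\|S_\tau\|\le1/H,\qquad\sum_\tau\tau\|S_\tau\|\le2h,\qquad\sum_\tau\tau(sm\tau)^{-q}=o(h).$$
Every real $Z$ satisfies $(Z-2c_0Hh)_+\le\sum_\tau c_0\tau\mathbf 1\{Z>c_0\tau\}$. Apply this to $Z=a(x_v,w_v)-3\varepsilon|w_v|$, sum over $v$, and divide by $mh$. This gives
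$$\limsup\int(a-2c_0H)_+\,d\nu^{(m)}\le3\varepsilon+2c_0c_\varepsilon H^{-1/3}.$$
Letting $H\to\infty$ and then $\varepsilon\to0$ proves the claim. In particular, $\int a\,d\nu^{(m)}\to\int a\,d\nu$.

*Step 3: no cable goes slack.* Since $(g(x_u))$ is feasible, $\sum_u\langle F(z_u),w_u\rangle\ge-1/m$. Also, $\max_P|F(z_u)-F(x_u)|\to0$ and $mh\to\infty$. Hence $\int(a-b)\,d\nu^{(m)}\ge-o(1)$. Combining Fatou's lemma, Step 2, (8) and (9),
$$\int b\,d\nu\le\liminf\int b\,d\nu^{(m)}\le\limsup\int b\,d\nu^{(m)}\le\int a\,d\nu\le\int b\,d\nu.$$
All these quantities are therefore equal. By (9), equality holds in (8) almost everywhere.

Since $b\ge0$ and its integrals converge, $b$ is uniformly integrable. So is $|\omega|$, because $|\omega|\le c(a+b)$. We may thus pass to the limit in the normalization and in the last constraint of (3):
$$\int|\omega|\,d\nu=1,\qquad\int\langle\omega,\rho(x)\rangle\,d\nu=0\quad\text{for all }\rho\in\mathcal R.\tag{10}$$

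*Step 4: contradiction.* For almost every $(x,e)$, independent samples $\omega\sim\nu_x$ and $\omega'\sim\nu_{x+e}$ satisfy $\langle\omega,e\rangle=\langle\omega',e\rangle$ almost surely. Both sides are then deterministic. A set of directions of positive measure spans $\mathbb R^k$, so $\nu_x$ is a point mass at some $W(x)$. Lemma 4 gives $W\in\mathcal R$. The second identity in (10) forces $W=0$, which contradicts the first. ∎

*Proof of Theorem 3.* We may assume that $\xi$ exceeds a large constant. Work on $\mathcal E(\xi^{1/2})$, which fails with probability at most $c\xi^{-q}$ by Lemma 3.

Fix dyadic constants $\varepsilon\le\min\{1,\gamma_k/6\}$ and $c_1\ge\max\{2,2c_0/\gamma_k\}$. Choose a dyadic $\tau_0$ with $\xi\le sm\tau_0<2\xi$, and put
$$S_j=\{u\in P:\ |x_u|\le R-2j,\ |w_u|>c_1^j\tau_0\}.$$
These sets decrease with $j$, and Proposition 1 gives $\|S_0\|\le c\xi^{-1/2}$.

Apply Lemma 5 with $t=c_1^j\tau_0$, $P'=S_{j+1}$ and $S=S_j$. Every $v\in S_{j+1}$ violates its inequality, because $a(x_v,w_v)=\gamma_k|w_v|$. Therefore
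$$\|S_{j+1}\|\le c\big(\xi^{-1/6}\|S_j\|+\xi^{-q}\big).$$
After $6q$ steps, $\|S_{6q}\|\le c\xi^{-q}$. Since $R-12q=4$, all but $cm\xi^{-q}$ nodes of $P^\circ$ have $|w_u|\le c\xi/(sm)$. Rescaling $\xi$ by a constant completes the proof. ∎

## VII. The de-anonymization procedure

For $k=1$ we have $N=n$ and Theorem 2 is trivial. Let $k\ge2$, and set
$$\alpha=v_k/500,\qquad q=\lceil2k/\theta\rceil,\qquad t_0=m^{-(1+\theta)/2}.$$
By (1),
$$(smt_0)^{-q}=O(m^{-k}),\qquad mt_0^k\le m^{-\theta}.\tag{11}$$

### A. Views

To obtain the *view* of a node $i$, choose $o$ uniformly among the nodes linked to $i$ and compute the chart with root $o$. The view is the list of points $V_u=y_u-y_i$, $u\in P^\circ$. It is empty if there is no such $o$ or if $i\notin P^\circ$.

The view is *$t$-accurate* if the chart is valid and some orthogonal $Q$ satisfies $|V_u-Q(x_u-x_i)|\le t$ for all but $\alpha m$ listed nodes. Since $d_{io}\le2$, an accurate view lists every node within distance $1$ of $i$, except $o$, and none beyond distance $6$.

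**Lemma 6.** *Compute the view of $i$ in the subgraph induced by a fixed set of at least $n/6$ nodes that contains $i$. For $0<t\le1$, conditionally on $x_i$, it fails to be $t$-accurate with probability at most $c(smt)^{-q}$.*

*Proof.* The subgraph follows the same model with a known density $m'\in[m/6,m]$. By translation invariance, conditioning on $x_i$ has no effect. Put $\xi=sm't/2$, which we may assume exceeds a large constant.

For each root $o$, let $\mathrm{Bad}(o)$ be the set of exceptional nodes in Theorem 3. If the event of that theorem fails, let it be the set of all nodes within distance $2$ of $o$. Theorem 3 and a Chernoff bound give $\mathbb E|\mathrm{Bad}(o)|\le cm\xi^{-q}$. By symmetry, the expected number of roots $o$ with $i\in\mathrm{Bad}(o)$ obeys the same bound.

By (R1) and (R3) around $i$, at least $m/c$ nodes are linked to $i$, except with probability $O(m^{-q})$. So the chosen root has $i\notin\mathrm{Bad}(o)$ with probability at least $1-c\xi^{-q}$. The view is then $t$-accurate. ∎

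### B. The matching rule

Fix a $1/m$-net of the orthogonal group, of size $m^{O(1)}$. For two views, let $\Delta(V,V')$ be the least $t$ such that, for some $Q$ in the net, at least $10\alpha m$ points of $QV$ can be paired one-to-one with points of $V'$ at distance at most $t$. It is infinite if no such $t$ exists. Bipartite matching computes it in polynomial time.

The difficult nodes are those with a very close companion. They are rare, so Lemma 6 alone says nothing about their views. We therefore compute five views, most of which do not involve the companion.

Give each node of $\mathcal G_1$ and each node of $\mathcal G_2$ an independent uniform color in $\{1,\dots,5\}$. Let $V_1^l(i)$ be the view of $i$ in the subgraph of $\mathcal G_1$ induced by $i$ and the nodes of color $l$. Define $V_2^l(j)$ in the same way. Match $i$ to the node $j$ that minimizes
$$\operatorname{score}(i,j)=\operatorname{median}_{1\le l\le5}\ \Delta\big(V_1^l(i),V_2^l(j)\big).$$

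### C. Number of errors

*Proof of Theorem 2.* Fix $i$ and condition on $x_i=0$. We show that $i$ is an error with probability $O(m(sm)^{-k})$. For a small enough constant $\delta\le1/22$, the following events hold with probability $1-O(m^{-k})$.

- (A1) Every color class has at least $n/6$ nodes. For each $l$, at least $13\alpha m$ nodes of $B_1$ have color $l$ in both graphs.
- (A2) Every slab of width $264\delta$ contains at most $\alpha m$ nodes of $B_6$.
- (A3) For no isometry $\Phi$ with $|\Phi(0)|\le18R$ are there $J=\lceil\alpha m\rceil$ disjoint pairs $(u,v)$ of distinct nodes, other than $i$, with $x_u\in B_6$ and $|\Phi(x_u)-x_v|\le11t_0$.
- (A4) All ten views of $i$ are $t_0$-accurate.

Chernoff bounds give (A1), where the second count has mean about $20\alpha m$. They also give (A2), since the part of a slab inside $B_6$ is covered by grid cubes of side $\delta$ with total volume $O(\delta)$.

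For (A3), use a net of $m^{O(1)}$ isometries and tolerance $12t_0$. For each of them, the expected number of such families is at most $(cm^2t_0^k)^J/J!\le(cm^{-\theta})^J$. Finally, (A4) follows from Lemma 6 and (11).

*The good pair.* Let $1/m\le t\le1$, and suppose that $V_1^l(i)$ and $V_2^l(i)$ are $t$-accurate. By (A1), at least $11\alpha m-2$ nodes are correctly placed in both. Aligning the views leaves an error of at most $2t$, and the net adds at most $7/m$. Thus
$$\Delta(V_1^l(i),V_2^l(i))\le9t.\tag{12}$$

*Distant competitors.* Let $d_{ij}>18R$. Condition on the colors, the priorities, $x_j$, its choice of root, and the nodes and edges within distance $17R+2$ of $x_j$. This fixes $V_2^l(j)$, which has at most $cm$ points. The remaining nodes are independent and uniform outside that ball, which is disjoint from $B_6$.

Suppose that (A4) holds and $\Delta(V_1^l(i),V_2^l(j))\le9t_0$. Then $9\alpha m$ nodes of $B_6$ lie within $10t_0$ of an orthogonal image of $V_2^l(j)$. By (11), the $11t_0$-neighborhood of such an image has volume at most $cm^{-\theta}$. A net of orthogonal maps and a binomial tail bound show that this has probability at most
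$$m^{O(1)}(cm^{-\theta})^{\alpha m}=e^{-\Omega(m\log m)}.$$
Since $m=\Omega(\log n)$, the sum over all $j$ and $l$ is $O(m^{-k})$. Outside this event, (12) shows that every distant $j$ has a larger score than $i$.

*Nearby competitors.* Let $j\ne i$ with $d_{ij}\le18R$, and put $t=\min\{t_0,\delta d_{ij}\}$. We claim that, under (A2) and (A3), if $V_1^l(i)$ and $V_2^l(j)$ are $t$-accurate, then
$$\Delta(V_1^l(i),V_2^l(j))>9t.\tag{13}$$

Suppose not, and discard the exceptional nodes of both views. This leaves at least $8\alpha m$ pairs $(u,v)$, with distinct $u$'s and distinct $v$'s, such that $x_u\in B_6$ and $|\Phi(x_u)-x_v|\le11t$. Here $\Phi$ is an isometry with $\Phi(0)=x_j$.

First consider the pairs with $u=v$. The affine function $x\mapsto\langle\Phi(x)-x,\,x_j/d_{ij}\rangle$ equals $d_{ij}$ at the origin. At each such $x_u$, its absolute value is at most $11\delta d_{ij}\le d_{ij}/2$. If any such node exists, the gradient has norm at least $d_{ij}/12$. All these nodes then lie in a slab of width $264\delta$, so (A2) allows at most $\alpha m$ of them.

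At least $7\alpha m-2$ of the other pairs avoid $i$. They form paths and cycles, so a third of them can be chosen disjoint. This contradicts (A3) and proves (13).

Call a view of $i$ *clean* if its subgraph omits $j$, and a view of $j$ *clean* if its subgraph omits $i$. In each graph, four of the five views of each of these two nodes are clean. Suppose that $t\ge1/m$ and all clean views are $t$-accurate. Then (12) and (13) each hold for at least three colors, so
$$\operatorname{score}(i,i)\le9t<\operatorname{score}(i,j).$$

A clean view does not depend on the position of the omitted node. Lemma 6 therefore applies conditionally on the colors and on both $x_i$ and $x_j$. It follows that, given $x_j$, the probability that (A1)–(A3) hold and $j$ scores no more than $i$ is at most $c\min\{1,(smt)^{-q}\}$. This bound is trivial when $t<1/m$.

Summing over $j$, and using $q>k$ and (11), gives
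$$cm\int_{\mathbb R^k}\min\{1,(sm\delta|x|)^{-q}\}\,dx+cm(smt_0)^{-q}=O\big(m(sm)^{-k}\big).$$
This dominates the $O(m^{-k})$ terms. Summing over $i$ proves the theorem. ∎

## VIII. Conclusions

At the most clustered end of the model of [6], and under (1), the unavoidable number of errors has order $n\min\{1,m(sm)^{-k}\}$. Neither unlimited computation nor a seed set of smaller order reduces it, and a polynomial-time algorithm reaches it without seeds.

We have not determined the leading constant, nor the optimal error for fixed $K<1$ or fixed finite $\beta$. The results are asymptotic, and we have not optimized or tested the algorithm for graphs of practical size.

## Appendix A. Proof of Lemma 1

By Chernoff bounds, (R1) fails for a given cube with probability $\exp(-\Omega(\eta^2m^{1-\theta}))$. Condition (R3) fails for a given pair with probability $\exp(-\Omega(\eta^6s^2m))\le\exp(-\Omega(m^\theta))$. There are $m^{O(1)}$ cubes and, in expectation, $O(m^2)$ pairs.

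For (R2), it suffices to check $m^{O(1)}$ balls with radii $2^jm^{-0.6}$, $j\ge0$. At the smallest radius, the mean count is $O(m^{-0.2})$ because $k\ge2$. So the count exceeds a large constant with probability smaller than any prescribed power of $1/m$. At larger radii $r$, we have $mr^{3/2}\ge m^{0.1}$ and a Chernoff bound applies.

Now assume regularity. The derivative of $\psi$ is bounded away from zero on $[0,3/2]$. By (R3), link lengths are therefore correct within $O(\eta^3)$, and nodes at distance at most $3/4$ are linked. Hence $\hat d\ge d-O(\eta^3)$ for all pairs used by the procedure.

If $d_{uv}\le2R$, divide the segment between the two nodes into $4R$ equal parts. By (R1), there is a node within $O(\eta^3)$ of each division point, so $\hat d(u,v)\le d_{uv}+O(\eta^3)$. This proves the assertions about $P$ and $P^\circ$, and the existence of $o_1,\dots,o_k$.

The Gram matrix of the $x_{o_l}$ is $I+O(\eta^2)$, and the $l$-th coordinate of $z_u$ is $\langle x_u,x_{o_l}\rangle+O(\eta^2)$. Thus $z_u=Q_0x_u+O(\eta^2)$ for an orthogonal $Q_0$.

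Let $g$ minimize $\sum_P|g(x_u)-z_u|^2$ over all isometries. The affine map $g-Q_0$ has root mean square $O(\eta^2)$ on $P$. By (R1), its coefficients are $O(\eta^2)$. This gives the stated bounds, and $(g(x_u))$ satisfies the first two constraints of (3).

Stationarity of $g$ gives $\sum_P\langle g(x_u)-z_u,\rho(g(x_u))\rangle=0$ for every $\rho\in\mathcal R$. Since $\langle x-x',\rho(x)-\rho(x')\rangle=0$, this is the last constraint. ∎

## Appendix B. Proof of Lemma 2

We use the energy method for spherical averages (see [16]). The kernel $\kappa_t$ is an average of surface measures of spheres with radii in $[1/2,1]$. It is also $t^{-1}$ times the difference of the indicators of two balls. Hence $\hat\kappa_t$ is bounded and
$$|\hat\kappa_t(\zeta)|^2\le c\,|\zeta|^{1-k}\min\{1,(t|\zeta|)^{-2}\}.$$
For dyadic $r\le1$, comparison with a Gaussian and (R2) give
$$\int_{|\zeta|\le1/r}|\hat\mu_f|^2\le cr^{-k}\iint e^{-|x-x'|^2/r^2}\,d|\mu_f|\,d|\mu_f|\le cr^{-k}\|f\|\min\{\|f\|,\ r^{3/2}+1/m\}.$$
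Consider the frequencies $1/(2r)<|\zeta|\le1/r$, or all of $|\zeta|\le1$ when $r=1$. Their contribution to $\int|\hat\mu_f\hat\kappa_t|^2$ is at most
$$c\|f\|\Big(\min\{\|f\|/r,\ r^{1/2}\}+\frac{\min\{1,r/t\}^2}{mr}\Big).$$
Summing over $r$ and applying Plancherel's theorem proves the first claim.

The same estimate shows that frequencies above any $\Xi\ge1$ contribute $O(\Xi^{-1/2}+1/(mt))$. Below $\Xi$, the product $\hat\mu_f\hat\kappa_t$ converges pointwise and boundedly to the transform of $\bar f*\sigma$. Letting $\Xi\to\infty$ and using $\|\bar f*\sigma\|_{L^2}\le c\|\bar f\|_{L^2}$ proves the second claim. ∎

## Appendix C. Proof of Lemma 3

Fix $t$. Given its position, a node is atypical with probability at most $c\exp(-\lambda^{1/3}/c)$, by Bernstein's inequality. Also, $T_t1(v)$ has a bounded second moment. The Cauchy–Schwarz and Markov inequalities show that (E1) fails with probability at most $c\exp(-\lambda^{1/3}/c)$.

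For (E2) we use decoupling and symmetrization, as in the cut-norm estimates of [19]. Fix $\varepsilon$ and let $\phi(x)=(|x|-\varepsilon)_+$. This function is convex, 1-Lipschitz, and at most $x^2/\varepsilon$. Let $A_{uv}$ indicate that $uv$ is a $t$-taut edge.

Split the nodes other than $o$ into sets $I_1$ and $I_2$ by fair coins. For $v\in I_2$, put
$$T'f(v)=\frac2\lambda\sum_{u\in I_1\cap\mathcal U}A_{uv}f_u.$$
For every configuration and every $f$, Jensen's inequality gives
$$\sum_{v\in\mathcal U}\phi(T_tf(v))\le2\,\mathbb E_{\rm split}\sum_{v\in I_2}\phi(T'f(v)).\tag{14}$$

Let $\mathbb E'$ denote expectation given the split and the positions of $I_1$. Under this conditioning, the vectors $(A_{uv})_{u\in I_1}$, $v\in I_2$, are independent. Define
$$Z=\sup_f\Big\{\sum_{v\in I_2}\big[\phi(T'f(v))-\mathbb E'\phi(T'f(v))\big]-\lambda^{-1/3}\sum_{u\in I_1\cap\mathcal U}|f_u|\Big\}.$$
Taking $f=0$ shows that $Z\ge0$. Symmetrization, followed by the contraction inequality, gives
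$$\begin{aligned}\mathbb E'Z&\le\mathbb E'\sup_f\Big\{2\sum_{v\in I_2}\epsilon_vT'f(v)-\lambda^{-1/3}\sum_{u\in I_1\cap\mathcal U}|f_u|\Big\}\\&=\sum_{u\in I_1\cap\mathcal U}\mathbb E'\Big(\frac4\lambda\Big|\sum_{v\in I_2}\epsilon_vA_{uv}\Big|-\lambda^{-1/3}\Big)_+.\end{aligned}$$
Each inner sum has independent centered terms, bounded by $1$, with total variance $O(\lambda)$. Bernstein's inequality yields $\mathbb EZ\le cm\exp(-\lambda^{1/3}/c)$. By Markov's inequality,
$$\mathbb E_{\rm split}Z\le m\lambda^{-q}/2\tag{15}$$
except with probability $c\exp(-\lambda^{1/3}/c)$.

It remains to bound the centering term in $Z$. Given $x_v$, the mean of $T'f(v)$ is $2(\mu_{f\mathbf 1_{I_1}}*\kappa_t)(x_v)$. Adding its variance and integrating over $x_v$ gives
$$\frac1m\sum_{v\in I_2}\mathbb E'(T'f(v))^2\le\|2\mu_{f\mathbf 1_{I_1}}*\kappa_t\|_{L^2}^2+c\|f\|/\lambda.$$
The average of the first term over the split is
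$$\|\mu_f*\kappa_t\|_{L^2}^2+m^{-2}\|\kappa_t\|_{L^2}^2\sum_uf_u^2\le\|\mu_f*\kappa_t\|_{L^2}^2+c\|f\|/\lambda.$$
Combine these bounds with (14), (15), $\phi(x)\le x^2/\varepsilon$ and $\varepsilon\ge\lambda^{-1/3}$. This proves (E2) for all $f$ simultaneously.

Finally, sum the failure probabilities over the $O(1+\log\lambda)$ values of $\varepsilon$ and over dyadic $t$ with $\lambda\ge\lambda_0$, and add the bound of Lemma 1. ∎

## Appendix D. Proof of Lemma 4

Mollification preserves the hypothesis on a slightly smaller ball. So suppose first that $W$ is smooth on $B_{R-1/2}$ and satisfies the identity there. Let $\nabla W$ be its Jacobian matrix.

Fix $x\in B_{R-2}$. Differentiating the identity in $x$ gives $e^{\mathsf T}\nabla W(x+e)=e^{\mathsf T}\nabla W(x)$. Differentiating it in $e$ along a vector $\tau\perp e$ then gives
$$\langle W(x+e)-W(x),\tau\rangle=-e^{\mathsf T}\nabla W(x)\,\tau.$$
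Subtracting an element of $\mathcal R$ changes neither the hypothesis nor the symmetric part of $\nabla W$. We may thus assume that $W(x)=0$ and that $\Sigma=\nabla W(x)$ is symmetric. Then
$$W(x+e)=-\Sigma e+(e^{\mathsf T}\Sigma e)\,e.\tag{16}$$

Take orthonormal vectors $e_1,e_2$ and let $e_\pm=(\sqrt3\,e_1\pm e_2)/2$. The points $x+e_+$ and $x+e_-$ differ by the unit vector $e_2$. The hypothesis and (16) give
$$0=\langle W(x+e_+)-W(x+e_-),e_2\rangle=\tfrac34\big(e_1^{\mathsf T}\Sigma e_1-e_2^{\mathsf T}\Sigma e_2\big).$$
So the symmetric part of $\nabla W$ is a multiple of the identity at every point of $B_{R-2}$.

By (16), $W$ now vanishes on the unit sphere about $x$. Hence $\tau^{\mathsf T}\nabla W(x+e)\,\tau=0$ for $\tau\perp e$. Every point of $B_{R-3}$ has the form $x+e$ with $x\in B_{R-2}$, so the symmetric part of $\nabla W$ vanishes on $B_{R-3}$. A smooth field on a ball with zero symmetric gradient belongs to $\mathcal R$.

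Removing the mollification, the original $W$ equals some $\rho\in\mathcal R$ almost everywhere on $B_{R-3}$. Suppose that $W=\rho$ almost everywhere on $B_r$, with $r\ge1$. For almost every $x\in B_R\cap B_{r+1}$, we have $\langle W(x)-\rho(x),e\rangle=0$ for almost all $e$ with $x+e\in B_r$. These directions have positive measure, so $W(x)=\rho(x)$. Three such steps cover $B_R$. ∎
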